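# Source-by-Source Sample Thresholds for Exact ICA under Theoretical and Empirical Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless independent component analysis with $d\to\infty$ sources and about $\theta d$ samples. Each source law mixes a discrete part with an absolutely continuous part. The weight of the latter is positive, and its finitely many values divide the sources into classes. For four ways of standardizing the data, we find the sharp value of $\theta$ above which a given class can be recovered exactly, with no limit on computation. After empirical whitening, this threshold depends only on the weight of the class. After theoretical whitening, it is given by an explicit min–max formula involving all classes. It can be smaller than one, and it can lie on either side of the value obtained by counting all equations and unknowns. The choice of centering does not affect the thresholds.

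**Keywords:** Independent component analysis, data whitening, data centering, sample complexity, partial separation, Gram matrix.

## 1 Introduction

Throughout, $s_i$ and $s(t)$ are the $i$th row and the $t$th column of a matrix $S$. The rows indexed by a set $R$ form the matrix $S_R$, and their span is $\langle S_R\rangle$. We write $e_t$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $x_+=\max(x,0)$. The abbreviation w.h.p. means with probability tending to one.

Wei [1] computed the asymptotic errors of FastICA [2] when the data are standardized with either the true or the sample moments. In fixed dimension, the choice changes only the asymptotic variance. We ask what this choice costs any method when the sample size is comparable to the number of sources, and which sources bear the cost.

### 1.1 ICA Data Model

The observations are
$$y(t)=Hs(t),\qquad t=1,\dots,N,$$
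under the following assumptions.

1. The mixing matrix $H\in\mathbb R^{d\times d}$ is unknown and invertible.
2. The source matrix $S\in\mathbb R^{d\times N}$ has independent entries. Those in row $i$ have a common law $\mu_i$ with unit variance.
3. The sources fall into a fixed number $m$ of classes, with fixed weights $1\ge\rho_1>\dots>\rho_m>0$. For a source $i$ of class $k$,
$$\mu_i=(1-\rho_k)\,\mu_i^{\rm disc}+\rho_k\,\mu_i^{\rm cont},$$
where $\mu_i^{\rm disc}$ is a discrete law and $\mu_i^{\rm cont}$ has a density.
4. As $d\to\infty$, the proportion of class $k$ tends to $\pi_k>0$, and $N/d\to\theta\in(0,\infty)$.

The laws may differ within a class and may depend on $d$. A sparse source has a single atom at zero, and a clipped source has two atoms. The case $\rho_1=1$ allows a positive proportion of Gaussian sources.

### 1.2 Data Preprocessing

Let $\bar y$ be the sample mean. Let $\widetilde C$ and $\widehat C$ be the sample second-moment matrices of $y(t)-\mathbb E[y]$ and $y(t)-\bar y$. We keep the four scenarios of [1].

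| Scenario | Whitening | Centering | Standardized signal $x(t)$ |
|---|---|---|---|
| 1 | theoretical | theoretical | $\mathrm{Cov}(y)^{-1/2}(y(t)-\mathbb E[y])$ |
| 2 | theoretical | empirical | $\mathrm{Cov}(y)^{-1/2}(y(t)-\bar y)$ |
| 3 | empirical | theoretical | $\widetilde C^{-1/2}(y(t)-\mathbb E[y])$ |
| 4 | empirical | empirical | $\widehat C^{-1/2}(y(t)-\bar y)$ |

Singular matrices are inverted on their range. The columns $x(t)$ form the matrix $X$.

### 1.3 Separators and Thresholds

A *separator* is a measurable, possibly randomized, rule that maps $X$ to $d$ vectors of $\mathbb R^N$. It may use the source laws. It *recovers* source $i$ if $s_i\in\mathrm{span}(v,\mathbf 1)$ for one of its outputs $v$. Recovery is thus exact up to order, scale and offset.

We call $\theta^*\in(0,\infty]$ the *threshold* of class $l$ if both of the following hold.

* If $\theta>\theta^*$, some separator w.h.p. recovers every source of class $l$, uniformly in $H$.
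* If $\theta<\theta^*$ and $H$ is a Haar orthogonal matrix independent of $S$, then for every separator the recovered fraction of class $l$ tends to zero in probability.

## 2 Sample Thresholds

The proofs of the two theorems are in the appendices.

### 2.1 The Thresholds under Empirical Whitening

**Theorem 1.** *Under the assumptions of Section 1.1, the threshold of class $l$ in scenarios 3 and 4 is $1/(1-\rho_l)$.*

### 2.2 The Thresholds under Theoretical Whitening

Put $x_0=0$ and $x_k=\pi_1+\dots+\pi_k$, and define
$$r_\theta(x)=\frac{\theta^2-(\theta-x)_+^2}{2},\qquad F_\theta(k)=\theta\sum_{j\le k}\pi_j\rho_j-r_\theta(x_k),\quad 0\le k\le m. \tag{1}$$
In units of $d^2$, the first term of $F_\theta(k)$ counts the continuous entries of the first $k$ classes. The second is the dimension of the set of Gram matrices that $x_kd$ rows can produce.

For $j<k$, let $M=\sum_{j<i\le k}\pi_i\rho_i$. Then
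$$\frac{F_\theta(k)-F_\theta(j)}{\theta}=M-\int_{x_j}^{x_k}(1-u/\theta)_+\,du .$$
This quantity is positive for $\theta<\theta_{jk}$ and negative for $\theta>\theta_{jk}$, where
$$\theta_{jk}=\begin{cases}x_j+M+\sqrt{M^2+2Mx_j}, & 2x_kM\le (x_k-x_j)^2,\\[4pt] \dfrac{x_k^2-x_j^2}{2(x_k-x_j-M)}, & \text{otherwise.}\end{cases} \tag{2}$$
A zero denominator gives $\theta_{jk}=\infty$.

**Theorem 2.** *Under the assumptions of Section 1.1, the threshold of class $l$ in scenarios 1 and 2 is*
$$\theta_l=\min_{0\le j<l}\ \max_{l\le k\le m}\ \theta_{jk}. \tag{3}$$
*More precisely, class $l$ can be recovered if every maximizer of $F_\theta$ is smaller than $l$. Only a vanishing fraction of it can be recovered if every maximizer is at least $l$.*

**Corollary 3.** *In scenarios 1 and 2, the threshold for recovering all sources is $\max_k\theta_{0k}$. Moreover, $\theta_l<1/(1-\rho_l)$ whenever $\rho_l<1$.*

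*Proof.* By (3), $\theta_l$ is nonincreasing in $l$, and $\theta_1=\max_k\theta_{0k}$. At $\theta=1/(1-\rho_l)>1$, we have for every $k\ge l$
$$F_\theta(k)-F_\theta(l-1)\le(x_k-x_{l-1})\Big(\frac{x_k+x_{l-1}}2-1\Big)<0 .$$
Hence $\theta_{l-1,k}<\theta$. ∎

**Remark 4.** Thresholds governed by the weight of the continuous part are known for linear measurements with a known matrix [3, 4]. For an unknown square matrix and sparse sources, Spielman, Wang and Wright [5] proved uniqueness with $O(d\log d)$ samples. The closest prediction is the replica calculation of Sakata and Kabashima [6] (see also [7]), which gives $1/(1-\rho)$ for one sparse class and a square matrix. Theorem 1, the easier of our results, agrees with it. Auddy and Yuan [8] found the order of the sample size for approximate ICA.

Theoretical whitening leads to the factorization of a Gram matrix. This has been studied for binary and Boolean factors [9, 10], and, largely by mean-field methods, for noisy matrices of extensive rank with identically distributed factors [11]. We know of no earlier result or prediction that determines, as (3) does, which of several unlike classes can be recovered.

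The proof borrows three ideas. The passage from symmetry to a rank formula adapts the argument of Kudekar et al. [12] for erasure codes. The use of expanders to exclude sparse solutions comes from expander codes [13]. Recovering a pattern from the variety of its measurements is an idea from rigidity theory [14].

**Example 1.** The table gives the thresholds for $m=2$ and $\rho_2=0.1$. The value $\theta_{02}$ is the one obtained by counting all equations and unknowns.

| $\pi_1$ | $\rho_1$ | Scenarios 1, 2: classes 1, 2 | $\theta_{02}$ | Scenarios 3, 4: classes 1, 2 |
|---|---|---|---|---|
| 0.5 | 1 | $\infty$, 0.779 | 1.11 | $\infty$, 1.11 |
| 0.5 | 0.9 | 2.5, 0.779 | 1 | 10, 1.11 |
| 0.5 | 0.2 | 0.3, 0.3 | 0.3 | 1.25, 1.11 |
| 0.1 | 0.9 | 0.5, 0.352 | 0.36 | 10, 1.11 |

### 2.3 Discussion

For identically distributed sources, the formulas of [1] show that empirical whitening adds $1/4$ to the off-diagonal asymptotic variance of symmetric FastICA. For exact recovery the cost can be much larger. In the last line of Example 1, it multiplies the sample size needed for complete separation by twenty.

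After empirical whitening, each source must be identified from its own atoms. After theoretical whitening, the atoms of one source also constrain the others. Two different classes may then become recoverable at the same point, as in the third line. They may also split, as in the second line, where the overall count is too optimistic for one class and too pessimistic for the other.

The first line shows that sparse sources can be recovered exactly from fewer samples than sources, even when half of all sources are Gaussian.

Our separators draw a sample from a posterior distribution and are not claimed to be efficient. In particular, we do not claim that FastICA attains the thresholds. The theorems do not cover noise, purely discrete sources, or $\theta$ equal to a threshold.

## 3 Conclusion

We have determined which sources can be recovered exactly from linearly many noiseless samples, for finitely many classes of discrete–continuous laws with positive continuous weight. The method of centering leaves the thresholds unchanged. Empirical whitening makes them individual, while theoretical whitening couples them through the function (1).

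## Appendix A: Generic Matrices

A *pattern* $\Omega$ is a set of positions in a matrix. We write $\Omega_i=\{t:(i,t)\in\Omega\}$ and $\Omega^t=\{i:(i,t)\in\Omega\}$.

Fix a countable field $\mathbb F\subset\mathbb R$ containing all atoms and means of the source laws. A matrix is *generic on* $\Omega$ if its entries in $\Omega$ are algebraically independent over $\mathbb F$ and its other entries lie in $\mathbb F$. If those other entries vanish, it is *generic with support* $\Omega$. Almost surely, $S$ is generic on the set of positions drawn from the continuous parts.

In a *random pattern*, positions are chosen independently, each with probability at least $\rho_m$. Suppose there are $\Theta(n)$ rows and columns. The sizes of the rows, the columns, and their pairwise intersections and differences are then within any fixed small multiple of $n$ of their means, except with probability $e^{-cn}$. We use this without comment. Positive constants such as $c$ may change from line to line.

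Products such as $s_ie_t$ are taken in the symmetric algebra, which is an integral domain. We identify $\mathrm{Sym}^2\mathbb R^N$ with the symmetric matrices.

**Specialization.** We shall consider families of vectors that each depend linearly on one row of a generic matrix. The rank of such a family cannot increase when generic entries are set to zero. Nor can it increase when all entries outside $\Omega$ are replaced by zero: multiply the generic entries by $\lambda$, divide the rows by $\lambda$, and let $\lambda\to\infty$.

We shall also need independence modulo all products involving a set $J$ of rows. It suffices to check this after a specialization in which the rows $J$ remain independent, because the span of those products then has its largest possible dimension.

**Lemma 5.** *Fix $\varepsilon>0$. Except with probability $e^{-cn}$, a matrix generic on a random pattern has the following property. Let $R$ be a set of rows and $Z$ a set of columns with $|Z|\ge|R|+\varepsilon n$. Suppose each row of $R$ has at least $\varepsilon n$ generic entries in $Z$. Then these rows, restricted to $Z$, are independent modulo any subspace spanned by three vectors of $\mathbb F^Z$.*

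*Proof.* For a large constant $C$, every $C$ rows of the pattern together cover all but $\varepsilon n/2$ columns, except with probability $e^{-cn}$. Choose a basis of the subspace over $\mathbb F$, and at most three columns on which this basis has a nonzero maximal minor.

Hall's condition holds between $R$ and the remaining columns of $Z$. Indeed, a nonempty set of fewer than $C$ rows has at least $\varepsilon n-3$ neighbours, and a larger set has at least $|Z|-3-\varepsilon n/2$. Stack the basis on the rows $R$. A matching then gives a monomial with nonzero coefficient in a maximal minor. ∎

We often combine Lemma 5 with a consequence of uniqueness of coefficients. If the rows $R_t\cup R_u$ are independent for all $t,u$, then
$$\bigcap_t\langle S_{R_t}\rangle=\langle S_{\bigcap_tR_t}\rangle. \tag{4}$$
The same holds modulo $\mathbf 1$.

**Lemma 6.** *Fix $\eta>0$ and a set $E$ of $\lfloor\eta n\rfloor$ columns. There are constants $D,\gamma_0>0$ such that, except with probability $e^{-cn}$, a random pattern contains a subpattern in the columns $E$ with two properties. Each column has at most $D$ positions, and any set of at most $\gamma_0n$ rows can be matched to distinct columns.*

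*Proof.* Let $A$ be the number of rows. Give each of $4A$ auxiliary vertices three independent uniform neighbours in $E$. For small $\gamma_0$, Hall's condition fails for some set of at most $\gamma_0n$ vertices with probability at most
$$\sum_{1\le s\le\gamma_0n}\binom{4A}{s}\binom{|E|}{s}\Big(\frac s{|E|}\Big)^{3s}\le\sum_{1\le s\le\gamma_0n}\Big(\frac{4e^2As}{|E|^2}\Big)^s\le\frac14 .$$
For large $D$, the expected number of vertices with a neighbour of degree above $D$ is at most $A/2$. After deleting those vertices, we can therefore fix a graph with $2A$ vertices that has both properties.

Assign each row in turn to an unused vertex whose neighbours all lie in that row of the pattern. At least $A/(3D)$ unused vertices have pairwise disjoint neighbourhoods. Each assignment thus fails with probability at most $e^{-cn}$. ∎

## Appendix B: The Rank of a Pair of Blocks

Fix a finite set $\mathcal C$ of classes, numbers $\pi_k>0$ and $p_k\in(0,1]$, and $\theta>0$. Here the $\pi_k$ need not sum to one. Write $\pi_K=\sum_{k\in K}\pi_k$.

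A *pair of blocks at scale $n$* consists of two matrices $U,V$, jointly generic with independent random supports. Each has $(\pi_k+o(1))n$ rows of class $k$ and $(\theta+o(1))n$ columns.

Independently of these supports, select each vector $u_i\otimes e_t$ and each vector $e_t\otimes v_i$ with probability $p_k$, where $k$ is the class of $i$. Let $\Lambda$ and $\Lambda'$ be the two patterns of selected positions. The linear relations among the selected vectors are the solutions of
$$U^{\mathsf T}\Delta+\Delta'^{\mathsf T}V=0,\qquad \operatorname{supp}\Delta\subset\Lambda,\quad\operatorname{supp}\Delta'\subset\Lambda'. \tag{5}$$
Put
$$\Psi=\min_{K\subset\mathcal C}\Big\{r_\theta(\pi_K)+\theta\sum_{k\notin K}\pi_kp_k\Big\}.$$

We use the following influence inequality ([15, 16]; see [17, Section 4.5]). Let an increasing event have probability $h$ under a product measure on a finite cube, and let $I_e$ be the probability that coordinate $e$ is pivotal. Then, for an absolute constant $c>0$,
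$$\sum_eI_e\ge c\,h(1-h)\log\frac1{2\max_eI_e}. \tag{6}$$

**Lemma 7.** *For every $\varepsilon>0$, the selected vectors have rank at least $(2\Psi-\varepsilon)n^2$, except with probability $e^{-cn^2}$.*

*Proof. Step 1: full supports.* First let $U$ and $V$ have full support, with $a_k=\lfloor\pi_ka\rfloor$ rows of class $k$ and $b=\lfloor\theta a\rfloor$ columns. Let $f(p)$ be the expected rank divided by $a^2$. We show that $f(p)\ge2\Psi-\varepsilon$ for large $a$.

Let $h_k(p)$ be the probability that a given vector of class $k$ lies in the span of the other selected vectors. By genericity, linear dependence is preserved when we permute rows within a class, permute the columns of either matrix, or exchange $U$ and $V$. Thus $h_k$ does not depend on the given vector. It is increasing in every coordinate, and
$$\frac{\partial f}{\partial p_k}=w_k(1-h_k),\qquad w_k=\frac{2a_kb}{a^2}.$$

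Under the symmetries that fix the given vector, every other vector has an orbit of size at least $ca$. Hence $\max_e I_e\le\sum_e I_e/(ca)$. By Russo's formula, $\sum_e I_e$ is the derivative of $h_k$ in the direction $\mathbf 1$. By (6), this derivative tends to infinity with $a$, uniformly wherever $h_k$ is bounded away from $0$ and $1$.

Fix a small $\eta>0$. For large $a$, the values of $s$ with $\eta^2<h_k(p-s\mathbf 1)<1-\eta^2$ form an interval of length less than $\eta$. Among the first $2|\mathcal C|+1$ steps of length $\eta$ below $p$, one avoids all these intervals. Call its endpoints $p'$ and $p''=p'+\eta\mathbf 1$. The classes then split into sets $K$ and $L$ with
$$h_k(p')\ge1-\eta^2\quad(k\in K),\qquad h_k(p'')\le\eta^2\quad(k\in L).$$

Obtain $q'$ and $q''$ from $p'$ and $p''$ by raising the coordinates in $K$ to one. With $W=\sum_kw_k$ and $w_L=\sum_{k\in L}w_k$,
$$f(q')\le f(p')+\eta^2W,\qquad f(q'')\ge f(p'')\ge f(p')+\eta(1-\eta^2)w_L .$$
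Also $f(q'')-f(q')\le\eta\sum_{k\in L}w_k(1-h_k(q'))$. Together these give
$$\sum_{k\in L}w_kh_k(q')\le2\eta W .$$
This bound persists when the coordinates in $L$ are lowered. Let $\mathbf 1_K$ be the indicator vector of $K$. Integrating from $\mathbf 1_K$ to $q'$ yields
$$f(p)\ge f(q')-\eta^2W\ge f(\mathbf 1_K)+\sum_{k\in L}w_kp_k-O(\eta).$$
Finally, $a^2f(\mathbf 1_K)=b^2-(b-\sum_{k\in K}a_k)_+^2$. As $a\to\infty$, we have $f(\mathbf 1_K)\to2r_\theta(\pi_K)$ and $w_k\to2\theta\pi_k$. This proves the claim.

*Step 2: random supports.* Fix a large $a$. A *tile* is a rectangle contained in the support, with $a_k$ rows of each class $k$ and $b$ columns.

Any given $\delta n$ rows from each class and $\delta n$ columns contain $cn^2$ candidate tiles with disjoint positions. They therefore contain a tile except with probability $e^{-cn^2}$. There are only $e^{O(n)}$ choices of rows and columns, so this holds for all of them at once. Greedily, each of $U$ and $V$ contains $(1-O(\delta))n/a$ tiles with disjoint rows and columns.

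Set all other entries to zero. A tile of $U$ and a tile of $V$ give an instance of Step 1. Different pairs of tiles occupy different coordinates and use independent selections, so their ranks add and are independent. Hoeffding's inequality finishes the proof. ∎

## Appendix C: Exact Independence

Now let $\mathcal C=\{0\}\cup\mathcal I$ with $\mathcal I$ nonempty. Denote the rows of class $0$ by $J$ and all other rows by $I$. Assume that
$$\theta\sum_{k\in K}\pi_k\rho_k<r_\theta(\pi_0+\pi_K)-r_\theta(\pi_0)\qquad\text{for all nonempty }K\subset\mathcal I. \tag{7}$$
This condition survives small changes of the parameters. Taking $K=\mathcal I$ and then $K=\{k\}$ gives
$$\pi_0+2\sum_{k\in\mathcal I}\pi_k\rho_k<\theta,\qquad\pi_0<\theta(1-\rho_k)\quad(k\in\mathcal I). \tag{8}$$

**Lemma 8.** *Assume (7), and take $p_0=1$ and $p_k=\rho_k$ for $k\in\mathcal I$. Except with probability $e^{-cn}$, every solution of (5) has $\Delta_I=0$ and $\Delta'_I=0$.*

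*Proof.* We choose small constants in the order $\eta,\gamma,\varepsilon$. Apply Lemma 6 to fixed sets $E_U$ and $E_V$ of $\lfloor\eta n\rfloor$ columns of $U$ and $V$. Take $\gamma\le\gamma_0$ with $D\gamma$ small.

*Step 1: solutions are sparse.* First select with probabilities $p_k=\rho_k+\eta$ for $k\in\mathcal I$. Since $r_\theta'\le\theta$, adding class $0$ to $K$ never increases the expression defining $\Psi$. By (7), therefore,
$$\Psi=r_\theta(\pi_0)+\theta\sum_{k\in\mathcal I}\pi_kp_k .$$
The vectors of class $0$ have rank at most $(2r_\theta(\pi_0)+o(1))n^2$. Lemma 7 shows that the parts $(\Delta_I,\Delta'_I)$ of the solutions form a space of dimension at most $\varepsilon n^2$.

We return to the original probabilities by deleting each selected position in $I$ independently, with probability $\eta/(\rho_k+\eta)\ge\eta$. Reveal the deletions one at a time. At each stage, examine a new position at which the current space does not vanish identically, and stop when there is none.

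Every revealed deletion lowers the dimension by one. If $\varepsilon<\eta\gamma^2/2$, at most $\gamma^2n^2$ positions are examined, except with probability $e^{-cn^2}$. Thus, for all solutions of (5), $(\Delta_I,\Delta'_I)$ is supported on a common set $\Gamma$ of at most $\gamma^2n^2$ positions.

*Step 2: most rows vanish on most columns.* Let $T$ and $T'$ be the sets of columns of $\Delta$ and $\Delta'$ that have at most $\gamma n$ positions in $\Gamma$. Each set omits at most $\gamma n$ columns. Note that $T$ indexes columns of $V$, and $T'$ indexes columns of $U$.

Let $J_U$ consist of:

* the rows of class $0$;
* the rows of $\Delta$ with more than $\gamma n$ positions in $\Gamma$;
* the rows joined to a column outside $T'$ in the subpattern that Lemma 6 gives for $U$.

Define $J_V$ symmetrically. Both sets have at most $(\pi_0+(D+2)\gamma)n$ elements. Call the remaining rows *light*.

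Restrict the matrix equation in (5) to $T'\times T$. Allow the rows $J_U$ of $\Delta$ and $J_V$ of $\Delta'$ to be arbitrary, and keep the light rows supported in $\Gamma$. We claim that the light rows must vanish in this restricted system.

Specialize $U$ in the columns $E_U$ by keeping only the entries of light rows that belong to the subpattern. Do the same for $V$ in $E_V$. By Lemma 5, the rows $J_U$ and $J_V$ remain independent on $T'\setminus E_U$ and $T\setminus E_V$. It is therefore enough to prove the claim for this specialization.

For $t\in T\cap E_V$, the equation reads
$$\sum_iU_{iu}\Delta_{it}=-\sum_i\Delta'_{iu}V_{it},\qquad u\in T'\setminus E_U. \tag{9}$$
The right side involves at most $D$ light rows, so it is nonzero for at most $D\gamma n$ values of $u$. The left side combines at most $|J_U|+\gamma n$ rows of $U$. Apply Lemma 5 on the other values of $u$. It shows that column $t$ of $\Delta$ is zero, and hence that both sides of (9) vanish.

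Now fix $u\in T'\setminus E_U$. As $t$ varies, the right side of (9) gives a relation among at most $\gamma n$ light rows of the specialized $V$. Their neighbours in the subpattern all lie in $T$. By Lemma 6 they are independent, so their coefficients $\Delta'_{iu}$ vanish.

We have shown that the light rows of $\Delta$ vanish on $T\cap E_V$, and those of $\Delta'$ vanish on $T'\setminus E_U$. Exchanging $U$ and $V$ covers the other two sets of columns and proves the claim.

*Step 3: the remaining rows and columns.* Return to the generic $U,V$ and to a solution of (5). The rows $J_U$ of $U$ are independent on $T'$. By Step 2, each row of $\Delta$ indexed by $J_U$ therefore lies, on $T$, in $\langle V_{J_V}\rangle$.

If such a row has index $i\in I$, it vanishes on $T\setminus\Lambda_i$. By (8), this set has at least $|J_V|+cn$ elements, and every row of $V$ has at least $cn$ generic entries in it. Lemma 5 shows that the row vanishes on $T$. Thus $\Delta_I=0$ on $T$, and likewise $\Delta'_I=0$ on $T'$.

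The equation on $T'\times T$ now involves only class $0$. It shows that the rows of $\Delta'_J$ lie in $\langle U_J\rangle$ on $T'$. For $t\notin T$, the equation on $T'\times\{t\}$ then places $\sum_{i\in I}\Delta_{it}u_i$ in $\langle U_J\rangle$ on $T'$. The rows in $\Lambda^t$, which include $J$, are independent there by (8) and Lemma 5. Hence $\Delta_{it}=0$ for $i\in I$. The argument for $\Delta'$ is the same. ∎

**Proposition 9.** *Assume (7). Let $S$ have $(\pi_k+o(1))d$ rows of class $k$ and $N=(\theta+o(1))d$ columns. Let it be generic with random support $\Omega$, whose positions have probability $\rho_k$ in each class $k\in\mathcal I$. Except with probability $e^{-cd^{1/3}}$, the rows $J$ are independent, and the products*
$$s_ie_t,\qquad i\in I,\quad (i,t)\in\Omega,$$
*are independent in $\mathrm{Sym}^2(\mathbb R^N/\langle S_J\rangle)$.*

*Proof.* We must show that $\Delta_I=0$ whenever
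$$S^{\mathsf T}\Delta+\Delta^{\mathsf T}S=0 \tag{10}$$
with $\Delta_I$ supported in $\Omega$ and $\Delta_J$ arbitrary.

Choose $\theta'<\theta$ that still satisfies (7), and put $n=d^{1/3}$. Divide each class of rows, and the first $\lfloor\theta'd\rfloor$ columns, evenly into $\lfloor d/n\rfloor$ blocks. Divide the remaining columns evenly into groups $G_1,G_2,\dots$, as many as the largest number of rows in a block. Each group has at least $cd^{2/3}$ columns.

Specialize $S$ as follows.

* In the first columns, keep only the diagonal blocks.
* In $G_r$, keep only the entries of the $r$th row of each block, and only if that row belongs to $I$.

The rows $J$ remain independent by Lemma 5. Each off-diagonal block of (10) is an equation of the form (5), with patterns independent of the two diagonal blocks involved. By Lemma 8, $\Delta_I$ vanishes in all off-diagonal blocks.

Fix a diagonal block $U$. From now on, restrict row indices to this block, and let $\delta_i$ denote row $i$ of $\Delta$ on its columns. Let $i\in I$ be the $r$th row. For $t\in G_r\cap\Omega_i$, equation (10) gives
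$$S_{it}\delta_i=-\sum_j\Delta_{jt}u_j\in\langle U_{J\cup\Omega^t}\rangle .$$
For every other row $j\in I$, some such $t$ has $j\notin\Omega^t$, except with probability $e^{-cd^{2/3}}$. The union of any two sets $J\cup\Omega^t$ is independent by (8) and Lemma 5. Hence (4) gives
$$\delta_i=\lambda_iu_i+v_i,\qquad v_i\in\langle U_J\rangle .$$
Both $\delta_i$ and $u_i$ vanish outside $\Omega_i$. By (8) and Lemma 5, $v_i=0$.

The diagonal block of (10) now says that $\sum_{i\in I}\lambda_iu_i^2=0$ modulo products involving $U_J$. These squares are independent modulo such products, as one more specialization shows. Reserve the first $|J|+cn$ columns, with $c$ small, and keep in $U_J$ only a matching into them. Each row in $I$ has $\Theta(n^2)$ pairs of generic entries in the other columns. Keep one pair in each row, using a different pair of columns each time. Then every $u_i^2$ has an off-diagonal entry that no other square or product shares. Hence all $\lambda_i=0$.

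It remains to treat a column $t$ in one of the groups. Equation (10) has become $\sum_j\Delta_{jt}u_j=0$. Since the rows $J\cup\Omega^t$ are independent, these coefficients vanish too. We used only polynomially many events, each failing with probability at most $e^{-cn}$. ∎

## Appendix D: Proof of Theorem 2

By (2) and (3), $\theta>\theta_l$ implies that all maximizers of $F_\theta$ are smaller than $l$. Likewise, $\theta<\theta_l$ implies that all are at least $l$. It suffices to prove the second statement of the theorem.

Extend $F_\theta$ to the box $0\le y_k\le\pi_k$ by
$$\varphi(y)=\theta\sum_k\rho_ky_k-r_\theta\Big(\sum_ky_k\Big).$$
For a fixed value of $\sum_k y_k$, the unique maximum is obtained by filling the classes in order. Along each edge of the resulting path, $\varphi$ is convex. Consequently:

$(\ast)$ *Every maximizer of $\varphi$ is a vertex $(\pi_1,\dots,\pi_k,0,\dots,0)$ with $k$ maximizing $F_\theta$, or lies on an edge between two consecutive such vertices.*

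### D.1 Recovery

Let $k^*<l$ be the largest maximizer of $F_\theta$. Let $J$ be the rows in classes up to $k^*$, and let $I$ be the others. By $(\ast)$, condition (7) holds with $\pi_0=x_{k^*}$ and $\mathcal I=\{k^*+1,\dots,m\}$.

**Independence for the actual sources.** We claim that w.h.p., after deleting any one column, the rows $J$ and $\mathbf 1$ are independent, and the products $s_ie_t$ with $i\in I$ and $(i,t)\in\Omega$ are independent modulo products involving $\langle S_J\rangle+\mathbb R\mathbf 1$.

By specialization, we may replace the atoms by zeros. Next, multiply every column by a new generic number. This preserves each line $\mathbb Re_t$ and turns $\mathbf 1$ into a generic row with full support. Add this row to class $0$, together with a small positive proportion of further generic rows, so that (7) still holds. Proposition 9 and a union bound over the deleted column prove the claim.

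**The separator.** In scenarios 1 and 2, $X$ determines the centered Gram matrix
$$\Phi(S)=\sum_is_i^2\in\mathrm{Sym}^2(\mathbb R^N/\mathbb R\mathbf 1),$$
because $\mathrm{Cov}(y)^{-1/2}H$ is orthogonal. The separator draws $S'$ from the conditional law of $S$ given $\Phi(S)$ and outputs its rows.

Then $S'$ has the same law as $S$, and $\Phi(S')=\Phi(S)$. Let $\Omega'$ be its pattern. Every property proved w.h.p. for $S$ also holds w.h.p. for $S'$.

**The two tangent spaces agree.** The image of the differential of $\Phi$ with respect to the generic entries is
$$\mathcal T(S)=\mathrm{span}\{s_ie_t:(i,t)\in\Omega\}.$$
This space depends only on the point $g=\Phi(S)$. To see this, consider all polynomials over $\mathbb F$ that vanish at $g$. By genericity and the chain rule, their differentials at $g$ annihilate $\mathcal T(S)$. By the Jacobian criterion in characteristic zero, both $\mathcal T(S)$ and the common kernel of these differentials have dimension $\operatorname{trdeg}_{\mathbb F}\mathbb F(g)$. They are therefore equal, and $\mathcal T(S')=\mathcal T(S)$.

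Put $\mathcal V=\langle S_J\rangle+\mathbb R\mathbf 1$, and let $(j,t)\in\Omega'$. Since $s'_je_t\in\mathcal T(S)$, we can write
$$s'_je_t=\sum_{i\in I,\ (i,u)\in\Omega}\Delta_{iu}s_ie_u\qquad\text{in }\mathrm{Sym}^2(\mathbb R^N/\mathcal V).$$
Reducing also modulo $e_t$ amounts to deleting column $t$. The independence claim gives $\Delta_{iu}=0$ for $u\ne t$. It also gives $e_t\notin\mathcal V$, so we may cancel $e_t$. Thus $s'_j\in\mathcal V+\langle S_{I\cap\Omega^t}\rangle$.

Intersect over $t\in\Omega'_j$, using (8), Lemma 5 and (4). We obtain
$$s'_j\in\mathcal V+\mathrm{span}\{s_i:i\in I,\ \Omega_i\supset\Omega'_j\}. \tag{11}$$
The same statement holds with $S$ and $S'$ exchanged.

**Identification of the rows.** If $j\in J$, then $\Omega'_j$ is larger than every $\Omega_i$ with $i\in I$. Hence $s'_j\in\mathcal V$, and by symmetry $\mathcal V=\langle S'_J\rangle+\mathbb R\mathbf 1$.

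If $j\in I$, then $s'_j\notin\mathcal V$ by Lemma 5. So (11) gives an $i\in I$ with $\Omega_i\supset\Omega'_j$. By symmetry, some $j'\in I$ has $\Omega'_{j'}\supset\Omega_i$. The weights in $I$ are less than one by (8), so w.h.p. distinct rows in $I$ never have nested patterns. Therefore $j'=j$, $\Omega_i=\Omega'_j$, and $i$ is unique. We conclude that
$$s'_j=\lambda s_i+v+c\mathbf 1,\qquad\lambda\ne0,\quad v\in\langle S_J\rangle .$$

Outside $\Omega_i$, the vectors $s'_j$, $s_i$ and $\mathbf 1$ have entries in $\mathbb F$. By (8), there are at least $|J|+cd$ such columns, and each row of $S_J$ has at least $cd$ generic entries among them. Lemma 5 forces $v=0$. By symmetry, every $i\in I$ arises in this way. All sources in $I$ are recovered.

### D.2 Impossibility

Let $S^\circ=S-\mathbb E[S]$, and now put $\Phi=S^{\circ\mathsf T}S^\circ$. For orthogonal $H$, we have $X=HY$, where $Y$ depends only on $S$ and $Y^{\mathsf T}Y$ is a function of $\Phi$. When $H$ is Haar distributed, the conditional law of $X$ given $S$ thus depends only on $\Phi$. We may regard the separator as a function of $\Phi$ and of independent randomness.

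Let $\mathcal K$ be the kernel of the differential of $\Phi$ with respect to the generic entries. Call row $i$ *mobile* if the projection of $\mathcal K$ on that row has dimension at least three.

**Mobile rows are almost surely not recovered.** Condition on the pattern and the values of the atoms, so that the generic entries have a joint density. Mobility is then constant outside a null set.

By the constant rank theorem, almost every point has a chart $(u,v,w)$ in which $\Phi$ depends only on $u$ and $v$ consists of three entries of row $i$. Given $u$ and the independent randomness, recovery confines $v$ to finitely many planes in $\mathbb R^3$. Fubini's theorem and a countable cover by charts show that this has probability zero.

**Almost all rows of class $l$ are mobile.** Let $F^*=\max F_\theta$. The products involving the first $k$ classes span a space of dimension at most $(r_\theta(x_k)+o(1))d^2$. Hence w.h.p.
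$$\dim\mathcal K\ge(F^*-o(1))d^2. \tag{12}$$

Fix $0<\varepsilon<\pi_l$ and a set $R$ of $\lceil\varepsilon d\rceil$ rows of class $l$. Let $\mathcal K_R$ be the subspace of $\mathcal K$ vanishing on $R$. Let $F^*_\varepsilon$ be the maximum of $\varphi$ subject to $y_l\le\pi_l-\varepsilon$. All maximizers of $F_\theta$ are at least $l$, so $(\ast)$ gives $F^*_\varepsilon<F^*$.

Remove the rows $R$. Divide the remaining classes and the columns evenly into a large fixed number $L$ of blocks. Replace the entries outside $\Omega$ by zeros and keep only the diagonal blocks. Apply Lemma 7 at scale $d/L$ to each of the $\binom L2$ pairs, with $p_k=\rho_k$ and the reduced class proportions.

For any $\delta>0$ and $L$ large enough, the original products outside $R$ therefore have rank at least $(\Psi-\delta)d^2$, except with probability $e^{-cd^2}$. Their number is at most $(\theta\sum_k\pi_k\rho_k-\theta\varepsilon\rho_l+\delta)d^2$, with a similar exceptional probability. By the definition of $\Psi$,
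$$\dim\mathcal K_R\le(F^*_\varepsilon+2\delta)d^2 .$$
There are at most $2^d$ choices of $R$, so w.h.p. this holds for all of them.

If some such $R$ contained no mobile row, we would have $\dim\mathcal K\le\dim\mathcal K_R+2|R|$. For small $\delta$, this contradicts (12). Thus w.h.p. at most $\varepsilon d$ sources of class $l$ are recovered, for every $\varepsilon>0$. ∎

## Appendix E: Proof of Theorem 1

**Recovery.** Let $I$ be the set of rows whose class satisfies $\theta(1-\rho_k)>1$, and fix a small $\varepsilon>0$. In scenarios 3 and 4, $X$ determines $\langle S\rangle+\mathbb R\mathbf 1$. The separator draws $S'$ from the conditional law of $S$ given this space.

For $j\in I$, write $s'_j=\sum_iw_is_i+c\mathbf 1$. Here $w\ne0$, because $s'_j$ is not constant. The complement $Z$ of $\Omega'_j$ has at least $(1+2\varepsilon)d$ columns, and $s'_j$ has entries in $\mathbb F$ there. By Lemma 5, some $i$ with $w_i\ne0$ satisfies
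$$|\Omega_i\setminus\Omega'_j|<\varepsilon d .$$
For small $\varepsilon$, the weight of $i$ is then at most that of $j$, so $i\in I$.

By symmetry, some $j'$ has $|\Omega'_{j'}\setminus\Omega_i|<\varepsilon d$. This gives $|\Omega'_{j'}\setminus\Omega'_j|<2\varepsilon d$, which forces $j'=j$. Hence $\Omega_i$ and $\Omega'_j$ differ in fewer than $2\varepsilon d$ columns.

The set $Z\setminus\Omega_i$ therefore has at least $(1+\varepsilon)d$ columns, and every row other than $i$ has at least $\varepsilon d$ generic entries in it. Apply Lemma 5 there, modulo the span of $s'_j$, $s_i$ and $\mathbf 1$. All other coefficients of $w$ vanish, so $s'_j=w_is_i+c\mathbf 1$. By symmetry, every source in $I$ is recovered.

**Impossibility.** Suppose $\theta(1-\rho_l)<1$. For Haar $H$, we again have $X=HY$, and $Y^{\mathsf T}Y$ is now determined by $\langle S^\circ\rangle$. The separator may thus be regarded as a randomized function of this space.

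Fix a row $i$ of class $l$, and let $\mathcal W$ be the span of the other rows of $S^\circ$. By Lemma 5, w.h.p. $\dim\mathcal W\ge\min(d,N)-\varepsilon d$. Row $i$ has about $(1-\rho_l)N$ atomic entries. For small $\varepsilon$, the vectors of $\mathcal W$ supported in $\Omega_i$ therefore form a space $\mathcal W_0$ of dimension at least three. This holds for all rows of class $l$ simultaneously.

Condition on the other rows, the pattern and the atoms. Then $\langle S^\circ\rangle$ depends on $s_i$ only modulo $\mathcal W_0$, and $s_i$ has a conditional density on almost every coset of $\mathcal W_0$. Recovery would confine it to finitely many planes, which has probability zero. Hence w.h.p. no source of class $l$ is recovered. ∎

## References

1. T. Wei, "An overview of the asymptotic performance of the family of the FastICA algorithms," arXiv:1505.07008, 2015.
2. A. Hyvärinen, "Fast and robust fixed-point algorithms for independent component analysis," *IEEE Trans. Neural Networks*, vol. 10, 1999.
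3. Y. Wu and S. Verdú, "Rényi information dimension: fundamental limits of almost lossless analog compression," *IEEE Trans. Inform. Theory*, vol. 56, 2010.
4. D. Stotz, E. Riegler and H. Bölcskei, "Almost lossless analog signal separation," arXiv:1305.3422, 2013.
5. D. A. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.
6. A. Sakata and Y. Kabashima, "Sample complexity of Bayesian optimal dictionary learning," arXiv:1301.6199, 2013.
7. F. Krzakala, M. Mézard and L. Zdeborová, "Phase diagram and approximate message passing for blind calibration and dictionary learning," in *Proc. IEEE ISIT*, 2013.
8. A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156, 2023.
9. R. Kueng and J. A. Tropp, "Binary component decomposition, Part I: the positive-semidefinite case," arXiv:1907.13603, 2019.
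10. S. Chen, Z. Song, R. Tao and R. Zhang, "Symmetric sparse Boolean matrix factorization and applications," arXiv:2102.01570, 2021.
11. J. Barbier, F. Camilli, J. Ko and K. Okajima, "On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance," arXiv:2411.01974, 2024.
12. S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inform. Theory*, vol. 63, 2017.
13. M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, vol. 42, 1996.
14. S. J. Gortler, L. Theran and D. P. Thurston, "Generic unlabeled global rigidity," *Forum Math. Sigma*, vol. 7, 2019.
15. J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial, "The influence of variables in product spaces," *Israel J. Math.*, vol. 77, 1992.
16. M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.
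17. G. Grimmett, *Probability on Graphs*, Cambridge University Press, 2010.
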